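# Regret Minimization in Bilateral Trade With Bounded Drawdown

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated bilateral trade, a learner that may not end in deficit can compete with the best fixed price in every market. Competing with the best budget-balanced distribution over prices is impossible in general, but possible in nearly stationary markets. We drop stationarity and ask how the regret against a distribution depends on its *drawdown* $W$, the most money it loses over a stretch of consecutive rounds.

With one-bit feedback and prices on a fine grid, we show that the minimax regret is $\tilde\Theta(T^{3/4}+W^{3/4}T^{1/4})$. Against a smooth adversary it is $\tilde\Theta(T^{3/4}+W^{4/5}T^{1/5})$. More generally, we determine the rate jointly in the drawdown, the support size and the smoothness. A single algorithm attains it against all distributions at once. The known $\tilde O(T^{3/4}+C)$ bound for markets with corruption $C$ is a special case.

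## 1 Introduction

In bilateral trade, an intermediary tries to bring together a seller and a buyer with private valuations (Myerson and Satterthwaite, 1983). In the online model of Cesa-Bianchi et al. (2021), a new pair arrives in each of $T$ rounds. The intermediary posts a price to each side and seeks to maximize the total Gain from Trade (GFT).

Bernasconi et al. (2024) allowed the intermediary to subsidize some trades, provided that its final revenue is nonnegative. Under this Global Budget Balance (GBB) constraint, they obtained regret $\tilde O(T^{3/4})$ against the best fixed price. They also proved that linear regret is unavoidable against the best *distribution* over price pairs that breaks even in expectation.

Lunghi et al. (2026b) showed that the distributional benchmark is learnable in smooth i.i.d. markets. Lunghi et al. (2026a) extended this to markets within cumulative total variation $C$ of such a market, with regret $\tilde O(T^{3/4})+O(C\log T)$.

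That last analysis treats two kinds of comparators: those that essentially break even in every round, and those that break even only over the whole horizon. Between them lie distributions that run temporary losses of limited size. The largest such loss, which we call the drawdown, is the working capital needed to start running the distribution at an arbitrary date. A small perturbation forces every break-even distribution to have a small drawdown. So does a short seasonal cycle, although $C$ may then be linear in $T$. This suggests restricting the comparator in place of the market:

> *In an arbitrary market, how much regret must a learner suffer against a price distribution that needs working capital $W$?*

### 1.1 Our Results and Techniques

We answer this question up to logarithmic factors. Against distributions with drawdown $W$ and at most $k$ atoms, when the valuations have density at most $1/\sigma$ in each round, the minimax regret is

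$$\tilde\Theta\Big(T^{3/4}+\min\big\{W\sqrt k,\;\; W^{3/4}T^{1/4},\;\; \sigma^{-1/10}W^{4/5}T^{1/5}\big\}\Big).$$

The values $k=\infty$ and $\sigma=0$ are allowed, and the algorithm knows none of $W,k,\sigma$. In particular, competing with *all* distributions of drawdown $T^{2/3}$ is no harder than competing with one fixed price, and the exponent $2/3$ is sharp. Against a smooth adversary the sharp exponent is $11/16$.

**Table 1: Known and new bounds.**

| | Comparator | Market | Regret |
|---|---|---|---|
| Bernasconi et al. (2024) | fixed price | arbitrary | $\tilde O(T^{3/4})$ |
| Bernasconi et al. (2024) | break-even distribution | arbitrary | $\Omega(T)$ |
| Lunghi et al. (2026a) | break-even distribution | perturbed smooth i.i.d. | $\tilde O(T^{3/4}+C)$ |
| **This work** | drawdown $W$ | arbitrary | $\tilde\Theta(T^{3/4}+W^{3/4}T^{1/4})$ |
| **This work** | drawdown $W$ | smooth | $\tilde\Theta(T^{3/4}+W^{4/5}T^{1/5})$ |
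| **This work** | drawdown $W$, $k\le\sqrt{T/W}$ atoms | arbitrary | $\tilde\Theta(T^{3/4}+W\sqrt k)$ |

**Why Is the Rate Not Linear in $W$?** A cap on the drawdown imposes one constraint per time interval, so the best distribution under the cap need not be sparse. A distribution with many atoms can put its capital at risk many times, and hindsight chooses each bet separately. With $d$ bets it gains about $W\sqrt d$. The geometry of posted prices determines how large $d$ can be.

**Relation to Budget Pacing.** The closest work outside bilateral trade is Braverman et al. (2026). They consider $F$ experts whose cumulative spending stays within a given distance $D$ of a schedule. With full information, they prove the tight bound $O((D+\sqrt T)\sqrt{\log F})$, using a potential optimized over both a resource price and a mixture of experts.

Our dual update uses a potential of this kind, but their theorem does not give our rates. An $\epsilon$-net of price distributions has log-size at least of order $1/\epsilon$, and rounding to it may add $\epsilon T$ to the drawdown. That route gives only $\sqrt{WT}$, even with full information.

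**New Ingredients.** We write each comparator as an average of sparse ones, whose cash flows are corrected by a few transfers. We construct a multiplier that handles all drawdown scales simultaneously. Finally, we estimate the necessary cash flows from one bit per round in an adversarial market.

Our results concern regret only. The algorithm does not run in polynomial time, and we do not optimize logarithmic factors.

## 2 Preliminaries

**Learning Protocol.** An oblivious adversary fixes distributions $\mathcal L_1,\dots,\mathcal L_T$ on $[0,1]^2$, and the valuations $(s_t,b_t)\sim\mathcal L_t$ are independent. Point masses are allowed. In round $t$ the learner posts a pair $a_t$. A pair $a=(p,q)$ *trades* if $s_t\le p$ and $b_t\ge q$, and

$$\mathsf{GFT}_t(a)=(b_t-s_t)\,\mathbb I(a\text{ trades}),\qquad \mathsf{Rev}_t(a)=(q-p)\,\mathbb I(a\text{ trades}).$$

We write $g_t(a)$ and $r_t(a)$ for their expectations and extend both linearly to distributions over pairs.

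**Feedback and Budget Balance.** The learner sees only whether $a_t$ trades. It is GBB if $\sum_t\mathsf{Rev}_t(a_t)\ge0$ almost surely in every environment.

**Baselines.** The regret against a distribution $\pi$ and the *drawdown* of $\pi$ are

$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(g_t(\pi)-\mathsf{GFT}_t(a_t)\big),\qquad W(\pi)=\max_I\Big(-\sum_{t\in I}r_t(\pi)\Big).$$

Here $I$ ranges over intervals of rounds, including the empty one. We say that $\pi$ *breaks even* if $\sum_tr_t(\pi)\ge0$.

Let $K$ be the least power of two with $K\ge T^2$, and let $\mathcal G=\{0,1/K,\dots,1\}^2$. In non-smooth markets we compare with distributions on $\mathcal G$. Some such restriction is necessary even for i.i.d. valuations (Lunghi et al., 2026b, Theorem 3.1).

**Environment.** For $\sigma\in(0,1]$, the environment is *$\sigma$-smooth* if every $\mathcal L_t$ has a density bounded by $1/\sigma$. By convention, every environment is $0$-smooth.

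**Conventions.** We put $L=\log_2K+2$ and assume that $T$ exceeds an absolute constant. Tildes hide only absolute constants and powers of $\log T$. "With high probability" means with probability $1-O(T^{-2})$. A sequence is *predictable* if its $t$-th term is determined before round $t$.

## 3 Main Results and Proof Plan

Define

$$\Gamma(W,k,\sigma)=\min\big\{W\sqrt k,\;W^{3/4}T^{1/4},\;\sigma^{-1/10}W^{4/5}T^{1/5}\big\}.$$

**Theorem 3.1.** *There is a GBB algorithm, depending only on $T$, with the following guarantee. For every $\sigma\in[0,1]$ and every $\sigma$-smooth environment, with high probability, all $\pi\in\Delta(\mathcal G)$ simultaneously satisfy*

$$\mathrm{Reg}(\pi)\le\tilde O\big(T^{3/4}+\Gamma(W(\pi),|\mathrm{supp}\,\pi|,\sigma)\big).$$

*If $\sigma\ge1/T$, this holds for all distributions on $[0,1]^2$.*

**Theorem 3.2.** *There is a constant $\sigma_0>0$ with the following property. Let $1\le W\le T$, $k\ge6$ and $0\le\sigma\le\sigma_0$. For every GBB algorithm, there are a $\sigma$-smooth environment and a break-even $\pi\in\Delta(\mathcal G)$, with at most $k$ atoms and $W(\pi)\le W$, such that*

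$$\mathbb E[\mathrm{Reg}(\pi)]\ge\tilde\Omega\big(T^{3/4}+\Gamma(W,k,\sigma)\big).$$

*The term $\Gamma$ remains even if the learner is told $\mathcal L_t$ before round $t$.*

The case $k\le3$ of Theorem 3.1 recovers both guarantees of Lunghi et al. (2026a), up to logarithmic factors.

**Corollary 3.3.** *With high probability, the algorithm has regret $\tilde O(T^{3/4})$ against every fixed price. If $\sum_t\|\mathcal L_t-\mathcal P\|_{\rm TV}\le C$ for some $\mathcal P$ of density at most $T$, it also has regret $\tilde O(T^{3/4}+C)$ against every break-even distribution on $[0,1]^2$.*

Section 4 gives a sparse linear representation of the problem and an estimator for it. Section 5 describes the algorithm, and Sections 6 and 7 analyze its dual and primal parts. Section 8 proves Theorem 3.1 and Corollary 3.3. Section 9 explains the lower bound. All omitted proofs are in the appendices.

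## 4 From Price Pairs to Dyadic Rectangles

The *type* of $(s,b)$ is $(\lceil Ks\rceil,\lceil K(1-b)\rceil)$, viewed as a point of $\{0,\dots,2K-1\}^2$. A pair $(p,q)\in\mathcal G$ trades exactly on the types in the box $[0,Kp]\times[0,K(1-q)]$.

Let $\mathcal Q$ be the set of products of two dyadic subintervals of $\{0,\dots,2K-1\}$, so that $|\mathcal Q|=O(T^4)$. For $Q\in\mathcal Q$, let $|Q|$ be its number of points, and let $\phi_t(Q)$ be the probability that the type in round $t$ lies in $Q$.

**Lemma 4.1.**

1. *$\sum_Q\phi_t(Q)=L^2$. If $\sigma>0$, then $\phi_t(Q)\le|Q|/(\sigma K^2)$.*
2. *For each $a\in\mathcal G$ there are known vectors $c^a,e^a\in\mathbb R^{\mathcal Q}$ with $\|c^a\|_\infty\le1$, $\|c^a\|_1\le L^2$ and $\|e^a\|_1\le3L^2$ such that*
$$r_t(a)=\langle c^a,\phi_t\rangle,\qquad|g_t(a)-\langle e^a,\phi_t\rangle|\le2/K.$$
3. *For each $Q$ there are pairs $a^Q_1,\dots,a^Q_4\in\mathcal G$ and coefficients $\chi^Q_l\in\{0,\pm1\}$ such that $\mathbb I(\text{type}\in Q)=\sum_l\chi^Q_l\,\mathbb I(a^Q_l\text{ trades})$.*

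### 4.1 Sparse Rounding

Write $c^\pi=\mathbb E_{a\sim\pi}[c^a]$. Let $\mathcal C_d$ be the set of vectors in $(\frac1K\mathbb Z\cap[-1,1])^{\mathcal Q}$ with at most $6dL^2$ nonzero entries and $\ell_1$-norm at most $4L^2$. Then $\ln|\mathcal C_d|=\tilde O(d)$. The next lemma is the source of the three terms of $\Gamma$.

**Lemma 4.2.** *Let $\pi\in\Delta(\mathcal G)$, and let $d\le2\sqrt T$ be a power of two. Set $\Delta_d=0$ if $|\mathrm{supp}\,\pi|\le d$, and otherwise set*

$$\Delta_d=\min\big\{T/d^2,\;T/(\sqrt\sigma\,d^{5/2})\big\}.$$

*There is a random $c\in\mathcal C_d$ with $\|\mathbb E[c]-c^\pi\|_1\le T^{-2}$ such that, for every outcome and every interval $I$ of length at most $\lceil T/d\rceil$,*

$$\Big|\sum_{t\in I}\langle c-c^\pi,\phi_t\rangle\Big|\le\tilde O(1+\Delta_d).$$

### 4.2 Estimation From One Bit

We can afford to monitor only $N=\lceil T^{1/4}\rceil$ rectangles, so we choose them adaptively. Similar subdivisions appear in streaming algorithms (Hershberger et al., 2006) and in one-bit estimation of CDFs from i.i.d. samples (Castiglioni et al., 2026).

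Arrange $\mathcal Q$ in a tree. The parent of a rectangle is obtained by doubling its second side or, if that side is already full, its first side. Each node has at most four children and at most $2L$ ancestors.

Put $\alpha=T^{-1/4}$, $\beta=4N/\alpha\le8\sqrt T$ and $H=16L^2T^{3/4}$. The estimator has $N$ slots, which hold the *active* rectangles. Initially only the root is active.

- Each round is a *probe* with probability $\alpha$. A probe picks a slot and an index $l\in\{1,\dots,4\}$ uniformly at random. If the slot holds $Q$, it posts $a_l^Q$ and sets $\hat\phi_t(Q)=\beta\chi_l^Q\,\mathbb I(a_l^Q\text{ trades})$. If the slot is empty, it posts $(0,1)$. Every entry of $\hat\phi_t$ not set in this way is zero.
- A rectangle *matures* the first time that $\sum_{s\le t}\hat\phi_s(Q)\ge H$. Its children then become active, as long as there are free slots. Active rectangles stay active.

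Let $\tilde\phi_t(Q)=\phi_t(Q)\,\mathbb I(Q\text{ is active in round }t)$. By Lemma 4.1(3), the noise $\xi_t=\hat\phi_t-\tilde\phi_t$ has conditional mean zero. For an inactive $Q$, let $Q^{(t)}\supseteq Q$ be its nearest active ancestor in round $t$. Absolute values of vectors are taken entrywise.

**Lemma 4.3.** *The following hold over the rounds in which the estimator runs.*

1. *Fix a predictable sequence with $\|v_t\|_1\le1$. With probability at least $1-T^{-10}$, we have $\sum_t\langle|v_t|,|\hat\phi_t|\rangle\le5T$ and, for all intervals $I$,*
$$\Big|\sum_{t\in I}\langle v_t,\xi_t\rangle\Big|=O\big((T^{1/4}\sqrt{|I|}+\sqrt T)\log T\big).$$
2. *With high probability, every $Q$ satisfies $\sum_{t:\,Q\text{ inactive}}\phi_t(Q^{(t)})\le4LH=\tilde O(T^{3/4})$.*

## 5 A Primal-Dual Algorithm With a Reserve

As in Bernasconi et al. (2024), we begin by collecting revenue. As in Lunghi et al. (2026a), we then let a primal learner maximize GFT plus revenue weighted by a multiplier of order at most $\log T$. The initial reserve pays for the probes.

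> **Algorithm 1.** Set $M=4L$.
>
> **Phase 1.** Run Exp3.P, with revenue as the reward, on the pairs $p\le q$ of the grid of mesh $1/N$. Stop at the first round $\tau$ at which the total revenue reaches $2T^{3/4}+1$. Set $\tau=T$ if this never happens.
>
> **Phase 2.** Set $B_\tau=0$ and start the estimator. For each $t>\tau$:
> 1. Get $\mu_t\in[0,1]$ from Dual, and set $\lambda_t=M\mu_t$.
> 2. If $t$ is a probe, perform it and set $\rho_t=0$.
> 3. Otherwise draw $a_t$ from Primal, restricted to $p\le q$ if $B_{t-1}\le0$, and set $\rho_t=\mathsf{Rev}_t(a_t)$.
> 4. Set $B_t=B_{t-1}+\rho_t$, and update Primal and Dual.
>
> **Safeguard.** If the number of probes is about to exceed $2T^{3/4}$, post $(0,1)$ in all remaining rounds.

The algorithm is GBB, because $B_t\ge-1$ always and the probes cost at most $2T^{3/4}$. By a Chernoff bound, the safeguard is triggered with probability at most $e^{-T^{3/4}/3}$. We therefore analyze the regret of the algorithm without it.

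The next lemma is a pointwise form of the comparison between GFT and revenue due to Bernasconi et al. (2024).

**Lemma 5.1.** *Let $a\in[0,1]^2$, and let $m\le K$ be a positive integer. There is a list $S$ of at most $4L$ pairs with $p\le q$, on the grid of mesh $1/m$, such that in every round*

$$g_t(a)+r_t(a)\le\frac6m+\sum_{a'\in S}r_t(a').$$

**Lemma 5.2.** *With high probability, the regret in Phase 1 against every $\pi$ is at most $W(\pi)+\tilde O(T^{3/4})$.*

In Sections 6 and 7 we condition on Phase 1 and number the rounds of Phase 2 from $1$.

## 6 The Dual Update

### 6.1 A Multiplier That Bounded Accounts Cannot Exploit

A comparator benefits if it earns money while $\mu_t$ is low and spends it while $\mu_t$ is high. We design the multiplier to limit this benefit.

An *account of capacity $A$* is a sequence $Y_t\in[0,A]$ with $Y_0=0$, where $Y_t$ is revealed at the end of round $t$. Write $y_t=Y_t-Y_{t-1}$. A *family* is a set of $e^D$ accounts of a common capacity $A$, with $D\ge1$. Its *scale* is $R=A\sqrt D$.

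For account $j$ in a family, let $Z^j_t(\mu)=\sum_{s\le t}(\mu-\mu_s)y^j_s$. Let $w_t$ be the predictable distribution on the family given by $w_t(j)\propto\exp(DZ^j_{t-1}(\mu_t)/R)$. Define

$$V_t=\sum_{s\le t}\big(\mathbb E_{j\sim w_s}[y_s^j]\big)^2,\qquad F_t(\mu)=\frac1{12}\bigg[\frac1D\ln\Big(e^{-D}\sum_je^{DZ_t^j(\mu)/R}\Big)-(1-\mu)^2-\frac{2V_t}{R^2}\bigg].$$

Dual chooses $\mu_{t+1}$ as a maximizer over $[0,1]$ of

$$\Phi_t(\mu)=\sum_{s\le t}(\mu_s-\mu)\rho_s-\sqrt T(1-\mu)^2+\sum_{\text{families}}e^{F_t(\mu)}.$$

Adapting to an unknown scale by adding one term per scale is in the spirit of parameter-free online learning (Cutkosky, 2019).

**Lemma 6.1.** *Suppose that there are at most $\sqrt T$ families and at most $T$ rounds, and that $|\rho_t|\le1$. Then, deterministically:*

1. *$\mu_t=1$ whenever $B_{t-1}\le0$.*
2. *$\sum_t\mu_t\rho_t\le3\sqrt T$.*
3. *Every account satisfies $-\sum_t\mu_ty_t\le(12\ln(4T)+2)R+2V/R$, where $R$ is the scale of its family and $V$ is the family's final value of $V_t$.*

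### 6.2 Dependence on $W$

We use one family for each pair of powers of two $1\le d\le2\sqrt T$ and $1\le A\le T^2$. Cut the rounds into at most $d$ consecutive *blocks* of length $\lceil T/d\rceil$, the last possibly shorter.

The family has one account for each $c\in\mathcal C_d$ and each choice of $d$ integer *transfers* in $[-2A,2A]$. The account evolves as

$$Y_t=\mathrm{clip}_{[0,A]}\big(Y_{t-1}+\langle c,\hat\phi_t\rangle+z_t\big),$$

where $z_t$ is the $i$-th transfer if $t$ is the first round of block $i$, and $z_t=0$ otherwise. For this family, $d\le D=\tilde O(d)$.

The transfers cancel the rounding and estimation errors block by block. The capacity then needs to cover only the drawdown and the error within a single block.

**Lemma 6.2.** *With high probability, all $\pi\in\Delta(\mathcal G)$ satisfy*

$$-\sum_t\mu_tr_t(\pi)\le\tilde O\big(T^{3/4}+\Gamma(W(\pi),|\mathrm{supp}\,\pi|,\sigma)\big).$$

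## 7 Primal Algorithm and Pessimistic Estimates

Lemma 4.3(2) bounds the estimator's total bias for each fixed pair. It does not bound the bias along the learner's changing actions. We therefore make the bias one-sided.

Let $v_t^a=e^a+\lambda_tc^a$. Form $\underline v_t^a$ by modifying the entry of each inactive $Q$: delete it if it is positive, and move it to $Q^{(t)}$ if it is negative.

Primal runs two copies of Hedge, with learning rate $T^{-3/4}$ and gains $\hat\ell_t(a)=\langle\underline v_t^a,\hat\phi_t\rangle$. The first copy has action set $\mathcal G$, and is used and updated in the rounds with $B_{t-1}>0$. The second has action set $\mathcal G^+=\{(p,q)\in\mathcal G:p\le q\}$, and is used and updated in the other rounds.

**Lemma 7.1.** *With high probability, all $\pi\in\Delta(\mathcal G)$ satisfy*

$$\sum_t\big(g_t(\pi)+\lambda_tr_t(\pi)\big)\le\sum_t\big(\mathsf{GFT}_t(a_t)+\lambda_t\rho_t\big)+\tilde O(T^{3/4}).$$

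## 8 Putting Everything Together

**Proof of Theorem 3.1.** By Lemma 7.1, the regret in Phase 2 is at most

$$M\sum_t\mu_t\rho_t-M\sum_t\mu_tr_t(\pi)+\tilde O(T^{3/4}).$$

Lemma 6.1(2) bounds the first sum and Lemma 6.2 bounds the second. Lemma 5.2 covers Phase 1, since $W\le\Gamma(W,k,\sigma)$ for $W\le T$.

Now let $\sigma\ge1/T$, and let $\pi$ be any distribution on $[0,1]^2$. Round $p$ up and $q$ down to the grid. The trade region gains area at most $2/K$, and $q-p$ changes by at most $2/K$. Hence the total GFT and the drawdown change by $O(T/(\sigma K))=O(1)$. The support does not grow, so the bound transfers. ∎

**Proof of Corollary 3.3.** Round a fixed price in the same way. Every new trade has GFT at least $-1/K$, and every trade has revenue at least $-1/K$. So we lose at most $1$ in total GFT and obtain a pair with drawdown at most $1$. This proves the first claim.

For the second, let $\pi$ break even. By Carathéodory's theorem, we may replace it by a distribution with at most three atoms and the same total GFT and revenue. Its expected revenue under $\mathcal P$ is at least $-C/T$, so its drawdown is at most $2C$. Rounding to the grid changes its total GFT and its drawdown by $O(C+1)$. Apply Theorem 3.1 with $k\le3$. ∎

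## 9 A Matching Lower Bound

We build markets in which a whole interval of subsidized pairs, together with one profitable pair, maximizes $g+\lambda r$. The exchange rate $\lambda$ follows a random walk over $n$ periods. Braverman et al. (2025) use a random walk of this kind for bandits with knapsacks.

A learner cannot profit from a martingale. A distribution chosen in hindsight can save money just before each rise of $\lambda$ and borrow just before each fall, which gains order $W\sqrt n$.

The main task is to encode these $n$ decisions in one fixed distribution, using price cells of width about $1/n$. Without smoothness, each period can concentrate its buyers on a few cells, which permits $n\approx(T/W)^{1/2}$. With smoothness, a period must spread its buyers over about $\sigma n$ cells. A Hadamard code then permits $n\approx(T/(W\sqrt\sigma))^{2/5}$. Appendix F gives the proof.

## A Additional Related Works

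Mannor et al. (2009) showed that, under adversarial constraints, one cannot in general compete with comparators that are feasible only over the whole horizon. Liakopoulos et al. (2019) restrict attention to comparators that are feasible on every window of a given length.

Braverman et al. (2025) measure a comparator by the earth mover's distance between its spending and a paced schedule, and pay the square root of that distance. A cumulative deviation of size $W$ can produce a distance of order $WT$. Their bound thus also corresponds to $\sqrt{WT}$, which exceeds our $\Gamma$ by a factor of at least $(T/W)^{1/4}$.

## B Omitted Proofs From Section 4

**Proof of Lemma 4.1.** Each coordinate lies in exactly $L$ dyadic intervals, and the valuations of a given type occupy area at most $K^{-2}$. This gives (1). Part (3) is inclusion–exclusion on the four corners of $Q$, after intersecting $Q$ with $\{0,\dots,K\}^2$.

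For (2), the box on which $a=(p,q)$ trades is a disjoint union of at most $L^2$ dyadic rectangles. Let $\mathbf 1^a\in\{0,1\}^{\mathcal Q}$ indicate them, and put

$$c^a=(q-p)\mathbf 1^a,\qquad e^a=c^a+\frac1K\sum_{p'<p}\mathbf 1^{(p',q)}+\frac1K\sum_{q'>q}\mathbf 1^{(p,q')},$$

where $p'$ and $q'$ range over grid prices. The norm bounds and the identity for $r_t$ are immediate.

Round $s$ up to $s'$ and $b$ down to $b'$ on the grid. When $a$ trades, the three terms of $e^a$ evaluate to $q-p$, $p-s'$ and $b'-q$. Otherwise they vanish. Their sum is $b'-s'$, which is within $2/K$ of $b-s$. This is a discrete form of the decomposition in Lunghi et al. (2026b). ∎

**Proof of Lemma 4.2.** If $|\mathrm{supp}\,\pi|\le d$, call every rectangle *fine*. Otherwise call $Q$ *fine* if $|Q|>K^2/d$ and *coarse* if not.

In the first case, $c^\pi$ has at most $dL^2$ nonzero entries. In the second, there are at most $4dL^2$ fine rectangles, because $\sum_Q|Q|=4K^2L^2$.

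Round the entries of $c^\pi$ independently and without bias. Fine entries go to an adjacent multiple of $1/K$, and coarse entries go to an adjacent multiple of $1/d$. The expected number of nonzero coarse entries is at most $d\|c^\pi\|_1\le dL^2$. By a Chernoff bound, this number is at most $2dL^2$ except with probability $e^{-L^2/3}$. In that case

$$\|c\|_1\le L^2+4dL^2/K+2L^2\le4L^2,$$

so $c\in\mathcal C_d$.

Fix $I$ with $|I|\le\lceil T/d\rceil\le2T/d$, and let $n_Q=\sum_{t\in I}\phi_t(Q)$. The error to be bounded is $\sum_Q(c_Q-c^\pi_Q)n_Q$, and $\sum_Qn_Q\le2L^2T/d$. Fine entries therefore contribute at most $1$, and coarse entries contribute at most $2L^2T/d^2$.

If $\sigma>0$, every coarse rectangle also has $n_Q\le2T/(\sigma d^2)$. Hence

$$\sum_{Q\text{ coarse}}(n_Q/d)^2\le\frac{4L^2T^2}{\sigma d^5}.$$

By Hoeffding's inequality, the coarse contribution is $\tilde O(T/(\sqrt\sigma d^{5/2}))$ except with probability $T^{-11}$.

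Condition on all these events, over all intervals. They fail with total probability at most $T^{-8}$. The conditioning thus moves the mean by $O(|\mathcal Q|T^{-8})\le T^{-2}$ in $\ell_1$. ∎

**Proof of Lemma 4.3.** We use the following form of Freedman's (1975) inequality. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum is $O(\sqrt{v\ln(2/\delta)}+b\ln(2/\delta))$ in absolute value with probability $1-\delta$.

The variable $\langle|v_t|,|\hat\phi_t|\rangle$ lies in $[0,\beta]$ and has conditional mean at most $\beta\alpha/N=4$. Its conditional second moment is thus at most $4\beta=O(\sqrt T)$. It also dominates $|\langle v_t,\hat\phi_t\rangle|$. Freedman's inequality and a union bound over intervals give (1).

Apply (1) to every unit vector. With high probability, $|\sum_{t\in I}\xi_t(Q)|\le H/2$ for all $Q$ and $I$. Every mature rectangle then has $\sum_t\phi_t(Q)\ge H/2$. So at most $2L^2T/H=T^{1/4}/8$ rectangles mature, and the $N$ slots never run out.

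Consider the rounds that a given rectangle begins as active but not mature. They form an interval, and the rectangle's estimated mass before the last of them is below $H$. Its true mass over these rounds is therefore at most $H+H/2+1\le2H$.

When $Q$ is inactive, $Q^{(t)}$ is active and not mature. Summing over the at most $2L$ ancestors of $Q$ proves (2). ∎

## C Omitted Proofs From Section 5

**Proof of Lemma 5.1.** We argue for fixed valuations $(s,b)$ and then take expectations. First,

$$\mathsf{GFT}(p,q)+\mathsf{Rev}(p,q)\le\mathsf{GFT}(p,p)+\mathsf{GFT}(q,q).\tag{1}$$

Both terms on the right are nonnegative. If $(p,q)$ trades, the left side equals $(b-p)+(q-s)$. If $b-p\ge0$, then $(p,p)$ trades and gains $b-s\ge b-p$. The same reasoning applies to $q-s$ and $(q,q)$. This proves (1).

Next fix $x\in[0,1]$, and let $x^-\le x\le x^+$ be its neighbors on the grid of mesh $1/m$. Let $S(x)$ consist of the pairs $(x^+,x^++2^j/m)$ and $(x^--2^j/m,x^-)$, for $j\ge0$, that lie in $[0,1]^2$. There are at most $2L$ of them.

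Suppose that $s\le x\le b$. Summing a geometric series shows that the pairs of the first kind earn at least $b-x^+-1/m$ in total. Those of the second kind earn at least $x^--s-1/m$. Therefore

$$\mathsf{GFT}(x,x)\le\frac3m+\sum_{a'\in S(x)}\mathsf{Rev}(a').$$

This also holds when $(x,x)$ does not trade. Concatenate $S(p)$ and $S(q)$ and use (1). ∎

**Proof of Lemma 5.2.** On $J$ arms with rewards in $[0,1]$, Exp3.P has regret $O(\sqrt{JT\ln(JT/\delta)}+\ln(JT/\delta))$ with probability $1-\delta$ (Auer et al., 2002). Here $J=O(\sqrt T)$, and we take $\delta=T^{-3}$.

For each $t$, apply this bound to the reward sequence that is set to zero after round $t$, and take a union bound. The revenue collected by round $\tau$ is at most $2T^{3/4}+2$. Together with Hoeffding's inequality, this shows that with high probability every arm $a'$ satisfies $\sum_{t\le\tau}r_t(a')=\tilde O(T^{3/4})$.

Lemma 5.1 with $m=N$ now gives $\sum_{t\le\tau}(g_t(\pi)+r_t(\pi))\le\tilde O(T^{3/4})$. Finally, $-\sum_{t\le\tau}r_t(\pi)\le W(\pi)$, and the learner's GFT in Phase 1 is nonnegative. ∎

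## D Omitted Proofs From Section 6

**Proof of Lemma 6.1.** The derivative of $Z_t^j$ is $Y_t^j\in[0,A]$, and $A\le R$. Hence $F_t'\in[0,1/4]$ on $[0,1]$. If $B_{t-1}\le0$, it follows that $\Phi'_{t-1}>0$ on $[0,1)$. This proves (1).

Fix a round $t$, a family, and a number $u$ with $\mu_t+u\in[0,1]$. Write $\bar y=\mathbb E_{w_t}[y_t^j]$. We have

$$Z_t^j(\mu_t+u)=Z^j_{t-1}(\mu_t)+uY_t^j.$$

Since $R^2=A^2D$, Hoeffding's lemma gives

$$\frac1D\ln\mathbb E_{w_t}\big[e^{DuY_t^j/R}\big]\le\frac uR\big(\mathbb E_{w_t}[Y^j_{t-1}]+\bar y\big)+\frac{u^2}8.$$

Let $x=uF'_{t-1}(\mu_t)$, so that $|x|\le|u|/4\le1/4$. Using $u\bar y/R\le u^2/8+2\bar y^2/R^2$, we obtain

$$F_t(\mu_t+u)-F_{t-1}(\mu_t)\le x+\frac1{12}\Big(\frac{u\bar y}R-\frac{7u^2}8-\frac{2\bar y^2}{R^2}\Big)\le x-\frac{u^2}{16}\le x-x^2\le\ln(1+x).$$

Thus $e^{F_t}$ lies below the tangent line of $e^{F_{t-1}}$ at $\mu_t$. The remaining terms of $\Phi_t$ exceed the corresponding tangent line by exactly $-u\rho_t-\sqrt Tu^2$, which is at most $1/(4\sqrt T)$.

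By the optimality of $\mu_t$, we have $u\Phi'_{t-1}(\mu_t)\le0$. Consequently

$$\max\Phi_t\le\max\Phi_{t-1}+\frac1{4\sqrt T}.$$

Initially, $\max\Phi_0$ is the number of families. Evaluating the final potential at $\mu=0$ gives

$$\sum_t\mu_t\rho_t+\sum_{\text{families}}e^{F(0)}\le3\sqrt T.$$

This proves (2). Since $\sum_t\mu_t\rho_t\ge-T$, it also gives $F(0)\le\ln(4T)$ for every family. Keeping a single account in the definition of $F$ yields

$$12F(0)\ge-\frac1R\sum_t\mu_ty_t-2-\frac{2V}{R^2},$$

which proves (3). ∎

**Proof of Lemma 6.2.** For a given $d$, let $[t]$ be the first round of the block containing $t$. We work on the event of Lemma 4.3(2), intersected with the events of Lemma 4.3(1) for these predictable sequences:

- each unit vector;
- each unit vector multiplied by $\mu_t-\mu_{[t]}$, for each $d$;
- $\mathbb E_{w_t}[|c|]/(4L^2)$, for each family.

This event has high probability and does not depend on $\pi$.

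Every account satisfies $|y_t|\le\langle|c|,|\hat\phi_t|\rangle+|z_t|$, and the first term is at most $4L^2\beta$. So every family has $V\le\tilde O(T^{3/2})+8dA^2$. If $A\sqrt d\ge T^{3/4}$, Lemma 6.1(3) shows that each account of the family $(d,A)$ satisfies

$$-\sum_t\mu_ty_t\le\tilde O(A\sqrt d).\tag{2}$$

*Step 1: choosing the family.* Fix $\pi$. Let $k=|\mathrm{supp}\,\pi|$ and $W=\max\{1,W(\pi)\}$. Let $d$ be the least power of two that is at least

$$\min\big\{k,\;(T/W)^{1/2},\;(T/(W\sqrt\sigma))^{2/5}\big\}.$$

Then $d\le2\sqrt T$, $\Delta_d\le W$ and $W\sqrt d\le\sqrt2\,\Gamma(W,k,\sigma)$.

Let $c$ be any outcome of the random vector in Lemma 4.2, and define

$$u_t=\langle c-c^\pi,\phi_t\rangle+\langle c,\xi_t\rangle,\qquad\delta_t=|\langle c,\phi_t-\tilde\phi_t\rangle|.$$

By these definitions and Lemma 4.3(2),

$$|\langle c,\hat\phi_t\rangle-r_t(\pi)-u_t|=\delta_t,\qquad\sum_t\delta_t=\tilde O(T^{3/4}).\tag{3}$$

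By Lemmas 4.2 and 4.3(1), there is $U=\tilde O(W+T^{3/4}/\sqrt d)$, independent of $c$, such that $|\sum_{t\in I}u_t|\le U$ for every interval $I$ inside a block. We may assume that $U\ge T^{3/4}/\sqrt d$.

Let $A$ be the least power of two with $A\ge W+4U$. Then $A\le T^2$, inequality (2) applies, and $A\sqrt d=\tilde O(W\sqrt d+T^{3/4})$.

*Step 2: choosing the account.* At the first round of each block $J$, let $z_t=\lceil-\sum_{s\in J}u_s\rceil$. Elsewhere let $z_t=0$. Take the account with vector $c$ and these transfers, adding $A$ to the first transfer. It belongs to the family because $U+1\le A$.

This account behaves as if it started at balance $A$ and received the inflows $f_t=\langle c,\hat\phi_t\rangle+z_t$. The sum of $u_t+z_t$ lies in $[0,1]$ over a whole block, and is at least $-2U$ over any subinterval of a block. By (3), every interval $I$ therefore satisfies

$$\sum_{t\in I}f_t\ge-W-4U-\sum_{t\in I}\delta_t\ge-A-\sum_{t\in I}\delta_t.\tag{4}$$

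Let $\iota_t\ge0$ be the amount added in round $t$ by clipping at $0$. We claim that $\sum_t\iota_t\le\sum_t\delta_t$.

Cut time into stretches, ending a stretch whenever the balance equals $A$. If a stretch contains a round with $\iota_t>0$, let $I$ be its initial segment up to the last such round. Over $I$, the balance goes from $A$ to $0$ and nothing is clipped from above. By (4),

$$0=A+\sum_{t\in I}(f_t+\iota_t)\ge\sum_{t\in I}(\iota_t-\delta_t).$$

Summing over stretches proves the claim.

We have $y_t\le f_t+\iota_t$, with an extra $A$ in the first round. Using (3) and the claim,

$$\sum_t\mu_ty_t\le\sum_t\mu_tr_t(\pi)+\sum_t(\mu_t-\mu_{[t]})u_t+A+d+2\sum_t\delta_t.$$

Combining this with (2) gives

$$-\sum_t\mu_tr_t(\pi)\le\sum_t(\mu_t-\mu_{[t]})u_t+\tilde O(W\sqrt d+T^{3/4}).\tag{5}$$

*Step 3: averaging.* Inequality (5) holds for every outcome $c$, so we may average over $c$ with the run of the algorithm held fixed. By Lemma 4.2,

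$$\mathbb E_c[u_t]=\langle c^\pi,\xi_t\rangle+O(1/T).$$

On our event, $|\sum_t(\mu_t-\mu_{[t]})\xi_t(Q)|=\tilde O(T^{3/4})$ for every $Q$. Since $\|c^\pi\|_1\le L^2$, the sum on the right of (5) averages to $\tilde O(T^{3/4})$. Finally, replacing $W$ by $W(\pi)$ changes $\Gamma$ by at most $T^{1/4}$. ∎

## E Omitted Proof From Section 7

**Proof of Lemma 7.1.** Write $\ell_t=g_t+\lambda_tr_t$. Since $0\le\phi_t(Q)\le\phi_t(Q^{(t)})$, the definition of $\underline v_t^a$ gives

$$0\le\langle v_t^a-\underline v_t^a,\phi_t\rangle\le\sum_{Q\text{ inactive}}\big(|e^a_Q|+M|c_Q^a|\big)\,\phi_t(Q^{(t)}).\tag{6}$$

For each fixed $a$, the right side sums over $t$ to $\tilde O(T^{3/4})$ by Lemma 4.3(2). The vector $\underline v_t^a$ is predictable, is supported on active rectangles, and has $\ell_1$-norm $\tilde O(1)$. In particular,

$$\hat\ell_t(a)=\langle\underline v_t^a,\phi_t\rangle+\langle\underline v_t^a,\xi_t\rangle.$$

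Fix one copy of Hedge. Let $\mathcal T$ be its predictable set of rounds and $\nu_t$ its distribution. We have $|\hat\ell_t|=\tilde O(\sqrt T)\le T^{3/4}$. The standard analysis of Hedge, based on $e^x\le1+x+x^2$ for $|x|\le1$, shows that each of its actions $a$ satisfies

$$\sum_{t\in\mathcal T}\big(\hat\ell_t(a)-\hat\ell_t(\nu_t)\big)\le T^{3/4}\ln|\mathcal G|+T^{-3/4}\sum_{t\in\mathcal T}\mathbb E_{a'\sim\nu_t}[\hat\ell_t(a')^2].$$

The last sum is at most $\tilde O(\sqrt T)\sum_{t\in\mathcal T}\langle\mathbb E_{\nu_t}|\underline v_t^{a'}|,|\hat\phi_t|\rangle$, which is $\tilde O(T^{3/2})$ by Lemma 4.3(1). The same lemma bounds the noise terms for $\nu_t$ and for every fixed $a$ by $\tilde O(T^{3/4})$.

Now use the right inequality of (6) for $a$, the left inequality for $\nu_t$, and Lemma 4.1(2). We get

$$\sum_{t\in\mathcal T}\ell_t(a)\le\sum_{t\in\mathcal T}\ell_t(\nu_t)+\tilde O(T^{3/4}).\tag{7}$$

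For the second copy, we must extend (7) to $a\notin\mathcal G^+$. In that copy's rounds $\lambda_t=M=4L$, by Lemma 6.1(1). Since $r_t(a)\le0$, Lemma 5.1 with $m=K$ gives

$$\sum_{t\in\mathcal T}\ell_t(a)\le\sum_{t\in\mathcal T}\big(g_t(a)+r_t(a)\big)\le1+M\max_{a'\in\mathcal G^+}\sum_{t\in\mathcal T}r_t(a')\le1+\max_{a'\in\mathcal G^+}\sum_{t\in\mathcal T}\ell_t(a').$$

The last step uses $g_t\ge0$ on $\mathcal G^+$. So (7) holds for both copies and all $a\in\mathcal G$. Add the two inequalities and average over $a\sim\pi$.

Finally, $\mathsf{GFT}_t(a_t)+\lambda_t\rho_t$ has conditional mean at least $\ell_t(\nu_t)-\alpha(M+2)$. The Azuma–Hoeffding inequality completes the proof. ∎

## F Proof of Theorem 3.2

Chen et al. (2025, Theorem 3 and Section 5.3) prove the following. Every GBB algorithm with one-bit feedback has expected regret $\Omega(T^{3/4})$ against a fixed price, in some i.i.d. environment whose density is bounded by an absolute constant. Moving that price to the grid loses $O(T/K)$.

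We take $\sigma_0\le1/8$ small enough that their environments are $\sigma_0$-smooth. It remains to prove the bound $\tilde\Omega(\Gamma)$. Notation introduced below is local to this appendix.

### F.1 A Market With Many Optimal Pairs

Let $n$ be a power of two, $\eta=1/64$ and $\gamma=1-3\eta$. Divide $[1/8,1/4]$ into $4n$ equal cells, with endpoints $q_1<\dots<q_{4n+1}$. The *mirror* of cell $j$ is cell $4n+1-j$.

Let $\lambda\in[0,2^{-10}]$, and let $x\in\mathbb R^n$ satisfy $\|x\|_1=1$ or $x=0$. In the market $\mathcal M(\lambda,x)$, the buyer's value is

- uniform on $[3/4,1]$, with probability $\gamma$;
- uniform on $[1/8,3/8]$, with probability $2\eta$;
- a *signal*, with probability $\eta$.

To draw a signal, pick $i$ with probability $|x_i|$. Take cell $2i$ if $x_i>0$ and cell $2i-1$ otherwise. Replace the cell by its mirror with probability $1/2$, and draw uniformly from it. If $x=0$, the signal is uniform on $[1/8,1/4]$.

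Let $f$ be the buyer's density, and let $\bar F(b)=\int_b^1f$. Given $b\ge3/4$, the seller's value is uniform on $[0,1/2]$. Given $b\in[1/8,3/8]$, it is the mixture of the uniform distributions on $[0,1/8]$ and $[3/8,1/2]$ whose mean is

$$\bar s(b)=b+\lambda\Big(b-\frac12\Big)-\lambda\,\frac{\bar F(b)+3\gamma\,\mathbb I(b>1/4)}{f(b)}.$$

On this range $f\ge1/8$, so $|\bar s(b)-b|\le33\lambda<1/16$. Hence $\bar s(b)\in[1/16,7/16]$ and the mixture exists. The joint density is at most

$$\max\{8,\;1+2n\|x\|_\infty\}.\tag{8}$$

**Lemma F.1.** *In $\mathcal M(\lambda,x)$, every pair $(1/2,q)$ with $q\in[1/8,1/4]\cup\{3/4\}$ maximizes $\ell=g+\lambda r$ over $[0,1]^2$.*

*Proof.* All sellers have value at most $1/2$, so we may assume that $p\le1/2$. For $q\ge3/4$,

$$\ell(p,q)=8\gamma p(1-q)\Big(\frac{1+q-p}2+\lambda(q-p)\Big),$$

which is nonincreasing in $q$. So we may also assume that $q\le3/4$.

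In this range, separate the buyers in $[3/4,1]$ from the others. The others have mass $3\eta$ and conditional seller density at most $8$. Thus, almost everywhere,

$$\partial_p\ell\ge2\gamma\Big(\frac38-\frac\lambda2\Big)-24\eta\cdot\frac{1+\lambda}2-\lambda>0.$$

So $p=1/2$ is optimal. For almost every $q<3/4$,

$$\partial_q\ell(1/2,q)=\lambda\bar F(q)-\big(q-\bar s(q)+\lambda(q-\tfrac12)\big)f(q),$$

where the second term is absent if $f(q)=0$. This derivative equals $\lambda$ on $(0,\frac18)$, $0$ on $(\frac18,\frac14)$, $-3\gamma\lambda$ on $(\frac14,\frac38)$, and $\gamma\lambda$ on $(\frac38,\frac34)$. The integrals over the last two intervals cancel, which proves the claim. ∎

### F.2 Encoding a Vector in a Price Distribution

**Lemma F.2.** *For every $\theta\in[-1,1]^n$, there are a distribution $\pi_\theta$ on at most $4n+2$ of the pairs in Lemma F.1 and a number $\kappa\in[\frac1{90n},\frac1{48n}]$ such that $r(\pi_\theta)=\eta\kappa\langle\theta,x\rangle$ in every market $\mathcal M(\lambda,x)$.*

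*Proof.* Set $\zeta_0=0$, and set $\zeta_{2i-1}=\theta_i$ and $\zeta_{2i}=-\theta_i$ for $1\le i\le n$. Extend by $\zeta_{4n+1-j}=\zeta_j$. Define

$$\pi_\theta(\tfrac12,q_j)=\kappa\,\frac{2+\zeta_j-\zeta_{j-1}}{1/2-q_j}\quad(1\le j\le4n+1),\qquad\pi_\theta(\tfrac12,\tfrac34)=\frac{4\kappa(1-\eta)(8n+2)}\gamma,$$

where $\kappa$ normalizes the total mass. The numbers $2+\zeta_j-\zeta_{j-1}$ are nonnegative and sum to $8n+2$, while $1/2-q_j\in[1/4,3/8]$. Hence $1/\kappa$ lies between $6(8n+2)$ and $9(8n+2)$, as required.

Every seller accepts $p=1/2$. The subsidized pairs therefore cost $\kappa(2j+\zeta_j)$ when the buyer is in cell $j$, and $\kappa(8n+2)$ when $b>1/4$.

The mean of $2j$ is $4n+1$ both for a uniform cell and for a signal. The mean of $\zeta_j$ is $0$ for a uniform cell and $-\langle\theta,x\rangle$ for a signal. So the expected subsidy is

$$\kappa(1-\eta)(8n+2)-\eta\kappa\langle\theta,x\rangle.$$

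The pair $(1/2,3/4)$ contributes revenue $\kappa(1-\eta)(8n+2)$, which cancels the first term. ∎

### F.3 The Hard Sequence

**Parameters.** At the cost of a logarithmic factor, assume that $W\le T/\sqrt{8\ln T}$. For a power of two $n$, let $m$ be the least power of two with $m\ge\max\{1,3\sigma n\}$. Then $m\le n$ and $m\le\max\{1,6\sigma n\}$.

Choose the largest $n$ such that

$$4n+2\le k\qquad\text{and}\qquad\omega:=\frac{Wn^2}T\le\frac1{\sqrt{8m\ln T}}.$$

The value $n=1$ qualifies. By maximality,

$$n=\tilde\Omega\big(\min\{k,\;(T/W)^{1/2},\;(T/(W\sqrt\sigma))^{2/5}\}\big),$$

so $W\sqrt n=\tilde\Omega(\Gamma)$. Also $n\le\sqrt T$, so every $\pi_\theta$ is supported on $\mathcal G$.

Form a block-diagonal matrix from $n/m$ Hadamard matrices of order $m$. Let $x^1,\dots,x^n$ be its rows divided by $m$. These vectors are orthogonal, with $\|x^i\|_1=1$ and $\|x^i\|_\infty=\|x^i\|_2^2=1/m$. By (8), the markets $\mathcal M(\lambda,\pm x^i)$ and $\mathcal M(\lambda,0)$ are $\sigma$-smooth.

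**Environment.** Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. Let $\Lambda_0=2^{-11}$ and $\delta=2^{-11}/\lceil2\sqrt n\rceil$. Set $\Lambda_i=\Lambda_{i-1}+\delta\varepsilon_i$, stopping the walk if it reaches $0$ or $2^{-10}$. This is a martingale. By Kolmogorov's inequality, it is stopped with probability at most $1/4$.

Let $h=\lfloor T/(2n)\rfloor\ge T/(4n)$. Period $i$ consists of $h$ rounds of $\mathcal M(\Lambda_{i-1},x^i)$ followed by $h$ rounds of $\mathcal M(\Lambda_i,-x^i)$. Any leftover rounds use $\mathcal M(\Lambda_n,0)$. Write $\lambda(t)$ for the parameter in round $t$, and let $v_t=\max_a\big(g_t(a)+\lambda(t)r_t(a)\big)$.

**The learner.** Conditionally on all markets, valuations and prices up to and including round $t$, the mean of $\Lambda_n$ is $\lambda(t)$. Since the learner is GBB and $\Lambda_n\ge0$,

$$\mathbb E\sum_t\mathsf{GFT}_t(a_t)\le\mathbb E\sum_t\big(\mathsf{GFT}_t(a_t)+\Lambda_n\mathsf{Rev}_t(a_t)\big)=\mathbb E\sum_t\big(g_t(a_t)+\lambda(t)r_t(a_t)\big)\le\mathbb E\sum_tv_t.\tag{9}$$

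This argument remains valid if the learner sees $\mathcal L_t$ before posting.

**The comparator.** Let $\theta=\omega m\sum_i\varepsilon_ix^i$, so that $\langle\theta,x^i\rangle=\omega\varepsilon_i$. Each coordinate of $\theta$ is $\omega$ times a sum of $m$ independent signs. By Hoeffding's inequality, $\|\theta\|_\infty>1$ with probability at most $2nT^{-4}$. In that case take $\pi=\pi_0$, which has zero expected revenue in every round and total GFT $\sum_tv_t$.

Otherwise take $\pi=\pi_\theta$. By Lemma F.2, it earns $\varepsilon_iX$ in the first half of period $i$ and $-\varepsilon_iX$ in the second half, at a constant rate within each half. Here

$$X=h\eta\kappa\omega\in[W/23040,\;W/2].$$

It therefore breaks even and has drawdown at most $2X\le W$. By Lemma F.1,

$$\sum_tg_t(\pi)=\sum_t\big(v_t-\lambda(t)r_t(\pi)\big)=\sum_tv_t+X\sum_{i=1}^n(\Lambda_i-\Lambda_{i-1})\varepsilon_i.$$

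The last sum is always nonnegative, and it equals $n\delta=\Omega(\sqrt n)$ when the walk is not stopped. With probability at least $1/2$, the walk is not stopped and $\|\theta\|_\infty\le1$.

Comparing with (9), the regret averaged over the signs is $\Omega(W\sqrt n)=\tilde\Omega(\Gamma)$. Some fixed choice of signs attains this average, and it determines both the environment and $\pi$. ∎
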